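# Lower Bounds beyond the Information Gain for Time-varying Gaussian Process Bandits with Query-dependent Evaluation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the time-varying Gaussian process bandit, an agent tracks the maximizer of a changing function from noisy evaluations. Imamura et al. (2020) allowed the evaluation time to depend on the query. For the special case of a fixed sequence of evaluation times, they proved a regret bound $\tilde O(\sqrt{n\tilde\gamma_n})$, where $\tilde\gamma_n$ is the maximum information gain in $n$ rounds. We show that no algorithm can extend this bound to query-dependent evaluation time. If the evaluation time is a bounded continuous function of the query, the optimal worst-case regret under their kernel assumption is $\tilde\Theta(n^{2/3}\tilde\gamma_n^{1/3})$. If it is piecewise constant, the exponent of $n$ can be arbitrarily close to one. Standard seasonal kernels with $m$ incommensurate periods have polylogarithmic information gain, yet even an agent that knows the objective can be forced to make $\Omega(n^{m/(m+1)})$ mistakes of constant size. This number is also tight up to logarithmic factors. The matching upper bounds come from an algorithm that plans its queries backward in time.

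## 1 Introduction

Consider an agent that repeatedly evaluates a black-box function while the function changes. A common model draws the function from a Gaussian process (GP) in space and time [6]. Regret is then controlled by the maximum information gain $\tilde\gamma_n$, which measures how much there is to learn.

In applications, different queries take different amounts of time. Imamura et al. [11] introduced this feature and proposed algorithms for it. Their Theorem 3 states that, with probability at least $1-\delta$, the cumulative regret satisfies

$$R_n\le\sqrt{C\beta_n n\tilde\gamma_n}+2,\qquad \beta_n=O(\log(n/\delta)).\tag{1}$$

However, the theorem fixes the sequence of evaluation times, and its proof compares all candidate queries at one common completion time. It therefore leaves open the case that motivates the model, in which the query determines when the evaluation ends.

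In this paper, we show that (1) fails in that case for every algorithm, and we determine what replaces it. The obstruction is not a lack of information. A query moves the clock, and it can move the clock to a time at which another query is better.

**Related Work:** Bounds of the form (1) originate in [16] and were extended to contexts in [12] and to drifting functions in [6]. Mandl and Kekkonen [14] recently sharpened the dependence on the drift rate. Bardou and Thiran proved $\tilde O(\sqrt n)$ regret for periodic and low-rank time kernels at a constant sampling rate [3], and studied response times that depend on the size of the data set [4]. In all these guarantees, the time of an observation does not depend on the point being observed.

Lower bounds are known for drifting GPs [3, 6], for variation budgets [9], and in terms of the information gain for static kernel bandits [13]. They are statistical, and an agent that knows the objective has zero regret in those models. To our knowledge, ours are the first lower bounds that exceed (1) in the model of [11].

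Self-defeating choices are known in decision theory from the "Death in Damascus" problem [10], and have been studied in reinforcement learning [5]. Our basic trap is a quantitative version of that idea. Our backward map is a piecewise translation, as in [7]. We also borrow rare policy updates from [1] and dissociated sets from additive combinatorics [17].

**Contributions:** For continuous evaluation time, we prove matching bounds of order $n^{2/3}\tilde\gamma_n^{1/3}$ (Theorems 3 and 4). For arbitrary evaluation time and kernels with $m$ periods, we show that the optimal worst-case number of mistakes is $\tilde\Theta(n^{m/(m+1)})$ (Theorems 5 and 6). In particular, no regret bound of the form $n^{1-c}\,\mathrm{poly}(\tilde\gamma_n)$ holds with a universal $c>0$. Section 3 describes the algorithm, Section 4 states the results, and the appendices contain the proofs.

## 2 Background

### 2.1 Problem Setting

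Let $\mathcal D=[0,1]^d$, and let $t:\mathcal D\to(0,\infty)$ be a known evaluation time function. Set $\tau_0=0$. In round $i$, the agent chooses $x_i\in\mathcal D$, and the clock moves to $\tau_i=\tau_{i-1}+t(x_i)$. The agent then observes $f(x_i,\tau_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We use the regret of [11],

$$r_i=\max_{x\in\mathcal D}f(x,\tau_i)-f(x_i,\tau_i),\qquad R_n=\sum_{i=1}^n r_i.$$

For $\Delta>0$, we also count the *mistakes* $B_n(\Delta)=\#\{i\le n:r_i>\Delta\}$, a form of lenient regret [8]. Clearly $R_n\ge\Delta B_n(\Delta)$.

The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. The notation $\tilde O$ hides powers of $\log n$, and $\|\cdot\|$ is the supremum norm.

### 2.2 Time-varying Gaussian Processes

The objective is a continuous version of $f\sim\mathcal{GP}(0,k_{\rm space}\otimes k_{\rm time})$. Both kernels are known and have unit variance, and $k_{\rm space}$ is squared exponential. We write $\mu_j,\sigma_j$ for the posterior mean and standard deviation after $j$ rounds, and put $\hat\sigma_i=\sigma_{i-1}(x_i,\tau_i)$.

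Consider $\frac12\log\det(I+\sigma^{-2}K)$, where $K$ is the Gram matrix of $n$ points $(x_i,\tau_i)$. We use three suprema of this quantity:

- $\tilde\gamma_n$ is taken over all query sequences, with the times that they induce. We put $\Gamma=1+\tilde\gamma_n$.
- $\bar\gamma_n$ is taken over all points and all times. It dominates $\tilde\gamma_n$ and the information gain of every fixed sequence.
- $\gamma_n$ is the corresponding supremum for $k_{\rm space}$ alone.

We call a time kernel *$m$-seasonal* if

$$k_{\rm time}(\tau,\tau')=\sum_{\xi\in\mathbb Z^m}\alpha_\xi\cos\big(\langle\xi,\omega\rangle(\tau-\tau')\big),$$

where $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$, $0\le\alpha_\xi\le Ce^{-c|\xi|}$, and $\alpha_{e_i}>0$ for the standard basis vectors $e_i$. Examples are the average of $m$ cosines, and the average or product of the periodic kernels $\exp(-2\sin^2(\omega_i(\tau-\tau')/2)/l^2)$. For such a kernel, $f(x,\tau)=F(x,\omega\tau)$, where

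$$F(x,\theta)=\sum_\xi\sqrt{\alpha_\xi}\,\big(A_\xi(x)\cos\langle\xi,\theta\rangle+B_\xi(x)\sin\langle\xi,\theta\rangle\big).\tag{2}$$

The *phase* $\theta$ lies in $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. In (2) and all similar expansions, the coefficient functions are independent samples of $\mathcal{GP}(0,k_{\rm space})$.

We use three standard facts.

- **(F1)** If $A\sim\mathcal{GP}(0,k_{\rm space})$, then $\mathbb E\|A\|<\infty$. Moreover, $\Pr(\|A-a\|\le\rho)>0$ for every continuous $a$ and every $\rho>0$. Indeed, the support of $A$ is the closure of its reproducing kernel Hilbert space [18], which is dense in $C(\mathcal D)$ [15].
- **(F2)** We have $\gamma_n=O(\log^{d+1}n)$, $\sum_{i\le n}\log(1+\sigma^{-2}\hat\sigma_i^2)\le2\tilde\gamma_n$, and $\sum_{i\le n}\hat\sigma_i^2\le C\tilde\gamma_n$ [16].
- **(F3)** Let $\varrho(z,z')^2=\mathbb E(f(z)-f(z'))^2$, and let $N(v)$ be the covering number of the index set at radius $v$ in $\varrho$. By the Dudley and Borell–TIS inequalities [2], with probability at least $1-\delta$,
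$$\sup_{\varrho(z,z')\le u}|f(z)-f(z')|\le C\int_0^u\sqrt{\log N(v)}\,dv+u\sqrt{2\log(1/\delta)}.$$

## 3 Algorithms

Suppose that $a(\tau)$ is the query we would like to complete at time $\tau$. From the current time $\tau$, the equation $x=a(\tau+t(x))$ may have no solution. In contrast, the *backward map*

$$\tau\longmapsto\tau-t(a(\tau))$$

is always defined. If one of its orbits is read in reverse, every query completes at a time for which it is the desired one. It remains to steer the clock to the start of that orbit.

Our algorithm, Backward-Planning UCB (BP-UCB), is built on this observation. For continuous $t$ with maximum $b$, let $\mathcal T=[0,3nb]$ and $\beta=C\log(n(1+b)/\delta)$. For seasonal kernels, we identify a time with its phase, and let $\mathcal T=\mathbb T^m$ and $\beta=C\log(n/\delta)$.

Put $\varrho_{\rm time}=\sqrt{2-2k_{\rm time}}$. Take $(1/n)$-nets $\mathcal D'\subset\mathcal D$ and $\mathcal T'\subset\mathcal T$ of minimum size in the respective kernel metrics, and let $[\tau]$ be a nearest point of $\mathcal T'$. The algorithm runs in epochs. An epoch that starts after round $j$ has three steps.

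1. Freeze the rule $a(\tau)\in\arg\max_{x\in\mathcal D'}\{\mu_j(x,[\tau])+\sqrt\beta\,\sigma_j(x,[\tau])\}$.
2. Compute a *plan*, which is a list of at least $n$ future queries.
3. Follow the plan up to the first round $i$ with $\prod_{l=j+1}^i(1+\sigma^{-2}\hat\sigma_l^2)>2$.

A plan has a tolerance $\lambda\ge0$. In its *tracking* rounds, $x_i=a(\tau)$ for some $\tau$ with $\varrho_{\rm time}(\tau,\tau_i)\le\lambda$. Its other rounds are *steering* rounds. We use three plans. The first two are for continuous $t$, whose range is an interval $[b-\nu,b]$.

**One-step plan.** Choose $x_i=a(\tau_{i-1}+b)$. There is no steering, and each completion time is within $\nu$ of the intended one.

**Exact plan.** Let $S=\lceil b/\nu\rceil$, and suppose $S\le n$. Iterate the backward map from $\tau_j+(S+n)b$ until it first reaches a time $\tau\le\tau_j+Sb$. This takes at least $n$ steps, and

$$(\tau-\tau_j)/S\in[b-b/S,\,b]\subset t(\mathcal D).$$

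Query a point with this evaluation time $S$ times, which brings the clock exactly to $\tau$. Then follow the reversed orbit, with $\lambda=0$.

**Phase plan.** This plan is for seasonal kernels and arbitrary $t$. From the current phase $\theta$, iterate $\theta'\mapsto\theta'-\omega t(a(\theta'))$ for $M$ steps, reaching $\theta-w$. Use at most $S$ steering queries whose total phase increment $w'$ is close to $-w$. Then follow the reversed orbit, so that each of the $M$ completion phases differs from the intended one by $w+w'$. Repeat from the new phase. Lemma 10 provides suitable $S$, $M$ and steering queries.

## 4 Theoretical Analysis

We first record why the information gain is small in our examples. The following lemma is essentially contained in [3, 12].

**Lemma 1.** *Suppose that $k_{\rm time}(\tau,\tau')=\sum_{l=1}^pu_l(\tau)u_l(\tau')+k'(\tau,\tau')$, where $k'$ is a kernel with $k'(\tau,\tau)\le\zeta$. Then $\bar\gamma_n\le p\gamma_n+n\zeta/(2\sigma^2)$. In particular, $\bar\gamma_n=O(\log^{m+d+1}n)$ for an $m$-seasonal kernel.*

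The key object for continuous evaluation time is a trap. Let

$$t_\eta(x)=2\pi+\eta(1-2x^{(1)}),\qquad \mathcal D_+=\{x^{(1)}\le\tfrac14\},\qquad\mathcal D_-=\{x^{(1)}\ge\tfrac34\},$$

and let $\mathcal D_0$ be the rest of $\mathcal D$. Modulo $2\pi$, a query in $\mathcal D_\pm$ moves the clock in the direction $\pm$ by an amount between $\eta/2$ and $\eta$.

For a function $F$ on $\mathcal D\times[-w,w]$, define the *gap* $r_F(x,\theta)=\max_{x'}F(x',\theta)-F(x,\theta)$. We call $F$ a *$(\kappa,w,\eta)$-trap* if

$$r_F(x,\theta)\ge\begin{cases}\kappa&\text{for }x\in\mathcal D_0,\\ \kappa\sqrt\eta&\text{for }x\in\mathcal D_\pm\text{ and }\pm\theta\ge\eta/8,\\ \kappa&\text{for }x\in\mathcal D_\pm\text{ and }\pm\theta\ge w/2.\end{cases}$$

In a trap, good queries push the clock toward the center and become bad when they overshoot it. Staying costs about $\sqrt\eta$ per round, and leaving costs about $1/\eta$.

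**Lemma 2.** *Let $F$ be a $(\kappa,w,\eta)$-trap with $w\le1$ and $\eta=L^{-2/3}$, where $L\ge\max\{64,(4/w)^{3/2}\}$ is an integer. Let $|\theta_0|\le w/2$ and $\theta_i=\theta_{i-1}+t_\eta(x_i)-2\pi$. Then every sequence $x_1,\dots,x_L$ satisfies*

$$\sum_{1\le i\le L:\ |\theta_i|\le w}r_F(x_i,\theta_i)\ge\frac{\kappa w}{10}L^{2/3}.$$

Lemmas 1 and 2 are proved in Appendix A. We now state the condition on the time kernel from [11]. The other conditions in [11] are used only for smoothness in $x$, which the squared exponential kernel provides.

**Assumption 1.** For some $\epsilon\in(0,1]$ and all $\tau,\tau'$, we have $1-k_{\rm time}(\tau,\tau')\le\epsilon|\tau-\tau'|$.

**Theorem 3.** *Fix $\epsilon\in(0,1]$. In both statements, the time kernel satisfies Assumption 1, and $t$ is affine with values in $[300/\epsilon,350/\epsilon]$.*

*(I) For all integers $1\le J\le cn$, there are a time kernel with $\bar\gamma_n\le2J\gamma_n$ and a function $t$ such that every algorithm has*
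$$\mathbb E R_n\ge c\,n^{2/3}J^{1/3}.$$

*(II) There is a stationary periodic time kernel, independent of $n$, with $\bar\gamma_n=O(\log^{d+2}n)$ and the following property. For every large $n$, there is a function $t$ such that, with probability at least $n^{-C}$, every query sequence has $R_n\ge cn^{2/3}$.*

The proof is in Appendix B. The kernel in (I) is not stationary, and (II) shows that stationarity does not rescue (1). With $\delta=n^{-C}/2$, the bound (1) would give $\tilde O(\sqrt n)$, which is impossible even when $f$ is known. In this example, any two evaluation times differ by a factor of only $1+O(n^{-2/3})$.

**Theorem 4.** *Suppose that Assumption 1 holds and that $t$ is continuous with range $[b-\nu,b]$. Then, with probability at least $1-\delta$, BP-UCB satisfies*

$$R_n\le C\sqrt\beta\Big(\sqrt{n\Gamma}+\min\Big\{n\sqrt{\epsilon\nu},\,\frac{b\Gamma}{\nu}\Big\}\Big)\le C\sqrt\beta\Big(\sqrt{n\Gamma}+(\epsilon b\Gamma)^{1/3}n^{2/3}\Big).$$

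*The constant $C$ depends only on $k_{\rm space}$, $d$ and $\sigma$.*

The proof is in Appendix D, which also gives the same order in expectation. Since $\Gamma=O(n)$, this matches both parts of Theorem 3 up to logarithmic factors. It also shows that the hard function $t$ has to depend on $n$, because BP-UCB recovers the order of (1) for any fixed continuous $t$.

We next consider discontinuous evaluation time, which arises when queries fall into a few types. Here the loss is larger, and it occurs with constant probability for fixed, analytic, stationary kernels.

**Theorem 5.** *Fix any $m$-seasonal kernel and any $\Delta>0$. There is an event of positive probability, independent of $n$, with the following property. For every large $n$, there is a piecewise constant $t$ with at most $2m+1$ values such that, on this event, every query sequence has*

$$B_n(\Delta)\ge c\,n^{m/(m+1)}.$$

*Hence $\mathbb ER_n=\Omega(n^{m/(m+1)})$ for every algorithm, even one that knows $f$.*

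The proof is in Appendix C, and its idea is to nest traps. With $q=n^{1/(m+1)}$, the $i$-th phase coordinate moves in steps of size $q^{-i}$. It has two resting places, and resting at either one makes the next coordinate drift until that place disappears. The agent then pays about $q^i$ mistakes every $q^{i+1}$ rounds to change places. Escaping through the slowest coordinate costs about $q^m$.

**Theorem 6.** *Fix an $m$-seasonal kernel and $\Delta,p>0$. For every $t:\mathcal D\to(0,\infty)$, BP-UCB can be tuned so that, with probability at least $1-n^{-p}$,*
$$B_n(\Delta)=\tilde O\big(n^{m/(m+1)}\big).$$
*Another tuning gives $R_n=\tilde O(n^{2m/(2m+1)})$ with the same probability. Both bounds are uniform in $t$.*

The proof is in Appendix D. Thus the exponent for mistakes is exactly $m/(m+1)$, and the regret exponent lies between $1-\frac1{m+1}$ and $1-\frac1{2m+1}$.

For comparison, the same priors admit regret $\tilde O(\sqrt n)$ under every fixed sequence of evaluation times, by (1) and Lemma 1. The evaluation times in Theorem 5 may be long compared with the periods, but (1) holds for arbitrarily long times. The separation is therefore caused by the dependence on the query.

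## 5 Conclusion

We showed that the fixed-sequence hypothesis behind (1) cannot be removed, and we found tight replacements for the bound in two settings. The results concern the regret of [11], which compares all points at the realized completion time. If each competitor were instead evaluated at its own completion time, the problem would be a contextual GP bandit [12] with context $\tau_{i-1}$.

Two questions remain open. We have not determined the exact exponent of $R_n$ for seasonal kernels. For stationary kernels and continuous $t$, our rate $n^{2/3}$ is tight at polynomially small $\delta$, but the optimal rate in expectation may be smaller.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* The joint Gram matrix is $\sum_lD_lKD_l+K'$. Here $K$ is the spatial Gram matrix, $D_l=\mathrm{diag}(u_l(\tau_i))$ satisfies $D_l^2\preceq I$, and $K'\succeq0$ has trace at most $n\zeta$.

The map $X\mapsto\log\det(I+\sigma^{-2}X)$ is monotone and subadditive on positive semidefinite matrices. Its value at $D_lKD_l$ equals its value at $K^{1/2}D_l^2K^{1/2}\preceq K$, so it is at most $2\gamma_n$. Its value at $K'$ is at most $n\zeta/\sigma^2$. For a seasonal kernel, keep the terms with $|\xi|\le C\log n$, which gives $p=O(\log^mn)$ and $\zeta\le1/n$. ∎

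*Proof of Lemma 2.* Suppose first that the sequence leaves $[-w,w]$, and by symmetry that its first exit is above $w$. Between its last preceding visit to $[-w,w/2]$ and this exit, it makes at least $w/(2\eta)$ upward steps. Each of them uses a point of $\mathcal D_+\cup\mathcal D_0$, and all but the last end in $(w/2,w]$. Their total gap is at least $\kappa(w/(2\eta)-1)\ge\kappa wL^{2/3}/4$.

Suppose now that the sequence stays in $[-w,w]$. Call round $i$ costly if $x_i\in\mathcal D_0$, or if $x_i\in\mathcal D_\pm$ and $\pm\theta_i\ge\eta/8$. In any other round, the step has length at least $\eta/2$. Moreover, either its sign is opposite to that of $\theta_i$, or $|\theta_i|<\eta/8$. In both cases $|\theta_i|\le|\theta_{i-1}|-\eta/4$.

A costly round increases $|\theta|$ by at most $\eta$. The number $E$ of costly rounds therefore satisfies $(L-E)\eta/4\le E\eta+w/2$. This gives $E\ge L/5-\frac25L^{2/3}\ge L/10$. Each costly round has gap at least $\kappa\sqrt\eta=\kappa L^{-1/3}$. ∎

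## B Proof of Theorem 3

We use $t=t_\eta\in[6,7]$ and construct kernels with $1-k_{\rm time}(\tau,\tau')\le50|\tau-\tau'|$. Stretching the time axis by the factor $50/\epsilon$ then gives the stated normalization.

Fix continuous functions $a_0:\mathcal D\to[-1,0]$ and $b_0:\mathcal D\to[-1,1]$ such that

$$a_0=-1\text{ on }\mathcal D_0,\qquad a_0=0\text{ when }x^{(1)}\in\{0,1\},\qquad b_0=\mp1\text{ on }\mathcal D_\pm.$$

### B.1 Part (I)

Let $L=\lfloor n/(2J)\rfloor$ and $\eta=L^{-2/3}$. By taking $c$ small, we may assume that $L$ exceeds any given constant.

**The kernel.** Put $h=2\pi/\lceil\eta^{-1/2}\rceil\in[\pi\sqrt\eta,2\pi\sqrt\eta]$, and define a staircase by

$$\psi(kh+u)=kh+h\min\{1,u/\eta\}\qquad(k\in\mathbb Z,\ 0\le u<h).$$

It is nondecreasing and $(h/\eta)$-Lipschitz, with $\psi(\tau+2\pi)=\psi(\tau)+2\pi$ and $0\le\psi(\tau)-\tau\le h$. Treating $|\tau-\tau'|\le\eta$ and $\eta\le|\tau-\tau'|\le1$ separately, we obtain $|\psi(\tau)-\psi(\tau')|\le8|\tau-\tau'|^{1/2}$ whenever $|\tau-\tau'|\le1$.

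Let $T=8(L+2)$. Define a unit vector $e(\tau)\in\mathbb R^J$ that equals $e_j$ on $I_j=[(j-1)T,jT-1]$. It rotates at constant speed from $e_j$ to $e_{j+1}$ between $I_j$ and $I_{j+1}$, and remains $e_J$ after $I_J$. Let

$$k_{\rm time}(\tau,\tau')=\langle e(\tau),e(\tau')\rangle\cos(\psi(\tau)-\psi(\tau')).$$

The unit feature vector $e(\tau)\otimes(\cos\psi(\tau),\sin\psi(\tau))$ has increments of length at most $10|\tau-\tau'|^{1/2}$. Hence $1-k_{\rm time}\le50|\tau-\tau'|$, and Lemma 1 gives $\bar\gamma_n\le2J\gamma_n$. On $I_j$, we have

$$f(x,\tau)=G_j(x,\psi(\tau)),\qquad G_j(x,v)=A_j(x)\cos v+B_j(x)\sin v.$$

**The blocks.** Let $i_j\ge0$ be the first index with $\tau_{i_j}\ge(j-1)T-8$, and write $\bar\tau=\tau_{i_j}$. If $j=1$, then $\bar\tau=0$. If $j\ge2$, then $\bar\tau<(j-1)T-1$, so the interaction up to round $i_j$ does not involve $G_j$. In both cases $\bar\tau$ is independent of $G_j$, and we condition on it.

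The $L$ rounds $i_j+2,\dots,i_j+L+1$ all end in $I_j$. Their indices are at most $JT/6\le n$.

**A trap appears with constant probability.** Let $\alpha$ be an auxiliary uniform variable on $[\bar\tau,\bar\tau+h]$, and write $G_j(x,\alpha+v)=A(x)\cos v+B(x)\sin v$. By rotation invariance, $A$ and $B$ are independent samples of the spatial GP, and they are independent of $\alpha$. By (F1), the event

$$\|A-4a_0\|\le\tfrac1{100},\qquad\|B-b_0\|\le\tfrac1{100}$$

has a probability $p_0>0$ that does not depend on $n$ or $J$. On this event, the continuous function

$$H(z)=\max_{\mathcal D_-}(A+zB)-\max_{\mathcal D_+}(A+zB)$$

increases at rate at least one, and $|H(0)|\le1/50$. It therefore has a unique zero $\tan v^*$, with $|v^*|\le1/50$.

Let $|v|\le\pi/4$. The gap of $A\cos v+B\sin v$ is at least $(3-\frac4{100})\cos v\ge1$ on $\mathcal D_0$. If $\pm(v-v^*)\ge0$, its gap on $\mathcal D_\pm$ is at least

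$$|H(\tan v)|\cos v\ge|v-v^*|/2.\tag{3}$$

Given $(A,B)$, the fractional part of $(\alpha+v^*)/h$ lies in $[1/4,3/4]$ with probability $1/2$. In that case $\alpha+v^*=\psi(\tau^*)$ for a time $\tau^*$ in the middle half of a rising piece of $\psi$. Consequently,

$$\pm\big(\psi(\tau^*+\theta)-\psi(\tau^*)\big)\ge\max\{h/8,\,|\theta|-h\}\qquad\text{for }\pm\theta\ge\eta/8.$$

For $|\theta|\le1/2$, the angle $v=\psi(\tau^*+\theta)-\alpha$ satisfies $|v|\le\frac12+h+\frac1{50}\le\pi/4$. Together with (3), this shows that $G_j(x,\psi(\tau^*+\theta))$ is a $(\frac1{16},\frac12,\eta)$-trap.

Apply Lemma 2 with $\theta_l=\tau_{i_j+1+l}-2\pi(l+1)-\tau^*$, noting that $|\theta_0|\le2h+\frac1{50}+\eta\le\frac14$. With probability at least $p_0/2$, the rounds ending in $I_j$ have total regret at least $L^{2/3}/320$. Summing over $j\le J$ proves (I). ∎

### B.2 Part (II)

We use the Weierstrass kernel

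$$k_{\rm time}(\tau,\tau')=\frac12\Big(1+\sum_{k\ge1}2^{-k}\cos\big(2^k(\tau-\tau')\big)\Big).$$

The inequality $1-\cos v\le\min\{2,v^2/2\}$ gives $1-k_{\rm time}\le2|\tau-\tau'|$. Truncating at $k=\lceil\log_2n\rceil$ in Lemma 1 gives $\bar\gamma_n=O(\log^{d+2}n)$.

Let $\eta=n^{-2/3}$ and $u=\frac1{32}\sqrt{\eta/8}$. We write $\sqrt2f(x,\theta)=V(x)+b_0(x)W(\theta)+E(x,\theta)$, where

$$V=A_0+\sum_{k\ge1}2^{-k/2}A_k,\qquad W(\theta)=\sum_{k\ge1}2^{-k/2}\sin2^k\theta,$$
$$E=\sum_{k\ge1}2^{-k/2}\big(A_k(\cos2^k\theta-1)+(B_k-b_0)\sin2^k\theta\big).$$

**The function $W$ crosses zero steeply.** It is odd, and $|W|\le3$. For $0<\theta\le1/16$, choose $j$ with $2^j\theta\in(\pi/2,\pi]$, so that $j\ge5$. The terms with $k\le j$ are nonnegative. Keeping those with $j-4\le k\le j-1$ and bounding the terms with $k>j$, we get

$$W(\theta)\ge2^{-j/2}\Big(\sum_{i=1}^42^{i/2}\sin\frac{\pi}{2^{i+1}}-\frac1{\sqrt2-1}\Big)\ge2^{-j/2}(2.70-2.42)\ge\frac{\sqrt\theta}8.$$

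**The error $E$ is small with polynomial probability.** Consider the event that $\|A_k\|\le\rho$ and $\|B_k-b_0\|\le\rho$ for $1\le k\le K$, and that

$$\sum_{k>K}2^{-k/2}(2\|A_k\|+\|B_k\|+1)\le C_12^{-K/2}.$$

By (F1), independence and Markov's inequality, for a suitable $C_1$ this event has probability at least $p_\rho^K/2$, where $p_\rho>0$. On it,

$$|E|\le2\rho\sum_{k\ge1}2^{-k/2}\min\{2,2^k|\theta|\}+C_12^{-K/2}\le C_2\rho\sqrt{|\theta|}+C_12^{-K/2}.$$

Fix $\rho\le1/10$ with $C_2\rho\le1/32$, and take $K=O(\log n)$ with $C_12^{-K/2}\le u$. With probability at least $n^{-C}$, we then have $|E|\le\sqrt{|\theta|}/32+u$ and $\|V-A_0\|\le1$. We condition on coefficients $(A_k,B_k)_{k\ge1}$ in this event. The function $A_0$ is independent of them.

**The two sides tie with probability of order $u$.** Let $s^2$ be the variance of $A_0(0)-A_0(e_1)$, and define

$$Z=\frac{A_0(0)-A_0(e_1)}s,\qquad\varphi(x)=\frac{k_{\rm space}(x,0)-k_{\rm space}(x,e_1)}s.$$

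Then $Z\sim\mathcal N(0,1)$ is independent of $A^\perp=A_0-Z\varphi$. Also $\|\varphi\|\le1$, and $\pm\varphi\ge c_0>0$ on $\mathcal D_\pm$.

For any $M>0$, the inequality $\|A_0-Ma_0\|\le1$ implies $\|A^\perp-Ma_0\|\le C_3:=1+2/s$. By (F1), the latter event has positive probability. Given $A^\perp$ in this event, consider

$$H(Z)=\max_{\mathcal D_+}V-\max_{\mathcal D_-}V$$

as a function of $Z$. It increases at a rate between $2c_0$ and $2$, and $|H(0)|\le2(C_3+1)$. Its zero therefore has absolute value at most $(C_3+1)/c_0$.

With conditional probability at least $cu$, the variable $Z$ lies within $u/2$ of this zero. Then $|H(Z)|\le u$ and $\|V-Ma_0\|\le C_4$, where $C_4$ does not depend on $M$. We fix $M=2C_4+9$.

**The trap.** All these events hold together with probability at least $n^{-C}$, after increasing $C$. For $|\theta|\le1/16$, we have $|b_0W+E|\le4$, so the gap of $\sqrt2f$ on $\mathcal D_0$ is at least $M-2C_4-8=1$. For $\eta/8\le\pm\theta\le1/16$, we have $u\le\sqrt{|\theta|}/32$, so its gap on $\mathcal D_\pm$ is at least

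$$2|W(\theta)|-2\sup_x|E(x,\theta)|-u\ge\Big(\frac14-\frac18-\frac1{32}\Big)\sqrt{|\theta|}\ge\frac{\sqrt{|\theta|}}{16}.$$

Thus $f$ is a $(\frac1{128},\frac1{16},\eta)$-trap. Since $f$ is $2\pi$-periodic, Lemma 2 with $L=n$ and $\theta_0=0$ proves (II). ∎

## C Proof of Theorem 5

We construct a potential on $\mathbb T^m$. Within a fixed region, it decreases in every round that is not a mistake, and no round increases it by more than a constant.

### C.1 One Level

Define

$$Y(s,y)=-16\sin s\,(\cos s+y),\qquad\chi(z)=\mathrm{sign}(z)\,(|z|-2)_+^3,\qquad\Psi(s,y)=\int_{\pi/2}^s\chi(Y(v,y))\,dv.$$

The integrand is odd and $2\pi$-periodic in $v$. Hence $\Psi$ is even and $2\pi$-periodic in $s$. It is also continuously differentiable.

**Lemma 7.** *If $|y|\le2$ and $|Y(s,y)|\le2$, then one of the following holds.*

- *(a) $\partial_sY(s,y)>0$ and $|\sin s|\notin(1/8,\sqrt3/2)$.*
- *(b) $\cos s\ne0$, and $e=\mathrm{sign}(\cos s)$ satisfies $ey>-2$ and $e\,\partial_y\Psi(s,y)>0$.*

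*Proof.* We have $|\sin s|\,|\cos s+y|\le1/8$ and

$$\partial_sY/16=\sin^2s-\cos s\,(\cos s+y).$$

If $|\sin s|\ge\sqrt3/2$, then $|\cos s+y|<1/4$, and (a) holds. Otherwise $|\cos s|>1/2$, and there are two cases.

If $ey=-2$, then $|\cos s+y|\ge1$, so $|\sin s|\le1/8$. Moreover $\cos s\,(\cos s+y)<0$, so (a) holds.

If $ey>-2$, we may assume by evenness that $s\in[0,\pi]$. For $e=1$, we have $s<\pi/3$ and

$$\partial_y\Psi(s,y)=16\int_s^{\pi/2}\chi'(Y(v,y))\sin v\,dv.$$

The integrand is nonnegative. One of $|Y(\pi/2,y)|=16|y|$ and $|Y(\pi/3,y)|=8\sqrt3\,|y+\frac12|$ exceeds $2$, so the integral is positive. For $e=-1$, the same argument on $[\pi/2,2\pi/3]$ gives $\partial_y\Psi<0$. Thus (b) holds. ∎

### C.2 The Potential

For $\theta\in\mathbb T^m$, put $s_1=2\theta_1$ and $s_i=\theta_i$ for $i\ge2$. Set $Y_{m+1}=-2$, and for $i=m,\dots,1$ define

$$Y_i=Y(s_i,Y_{i+1}),\qquad\phi_i=\Psi(s_i,Y_{i+1}).$$

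Choose a smooth function $u$ with $u(\theta_1+\pi)=-u(\theta_1)$ and $u=1$ on $[\pi/8,13\pi/12]$. It is locally constant, with value $\pm1$, wherever $|\sin s_1|\notin(1/8,\sqrt3/2)$. Define

$$\phi_0=u(\theta_1)Y_1,\qquad\Phi_q=\sum_{i=0}^mq^i\phi_i,\qquad Q=\{\theta:\cos s_m\ge0\}.$$

There are $2m+1$ *moves*, each a translation of $\mathbb T^m$. For $1\le i\le m$ and $e=\pm1$, the move $(i,e)$ adds $eq^{-i}$ to $s_i$. For $i=1$, this means adding $e/(2q)$ to $\theta_1$. The *flip* adds $\pi$ to $\theta_1$. It changes the sign of $\phi_0$ and fixes $\phi_1,\dots,\phi_m$.

Write $\partial_i=\partial/\partial s_i$. Since $\phi_j$ does not depend on $\theta_i$ for $j>i$, we have, uniformly in $\theta$,

$$q^{-i}\partial_i\Phi_q=\chi(Y_i)+q^{-1}\partial_i\phi_{i-1}+O(q^{-2}).\tag{4}$$

In particular, every move changes $\Phi_q$ by $O(1)$, and $\Phi_q$ is $O(q^m)$-Lipschitz.

**Lemma 8.** *For each $p\in Q$, there are a neighborhood $U$ of $p$, a type of move and a constant $c>0$, all independent of $q$, with the following property. For all large $q$, applying the move at any point of $U$ increases $\Phi_q$ by at least $c/q$.*

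*Proof.* Call level $i$ *flat* if, at $p$, we have $|Y_i|\le2$ and condition (a) holds for $(s_i,Y_{i+1})$. For a move $(i,e)$, it suffices to show that $eq^{-i}\partial_i\Phi_q\ge c/q$ on a fixed neighborhood of $p$. The mean value theorem then gives the claim on a smaller neighborhood.

Suppose that some level is not flat, and let $i$ be the largest such level. Then $|Y_{i+1}|\le2$.

**Case 1: $|Y_i|>2$.** Use the move $(i,\mathrm{sign}\,Y_i)$. Near $p$, the first term in (4) has the required sign and is bounded away from zero.

**Case 2: $|Y_i|\le2$.** By Lemma 7, condition (b) holds for $(s_i,Y_{i+1})$ with some $e$. This is impossible for $i=m$, since $\cos s_m\ge0$ and $Y_{m+1}=-2$. Hence level $i+1$ exists and is flat, and we use the move $(i+1,e)$. Since $eY_{i+1}>-2$ at $p$, we have $e\chi(Y_{i+1})\ge0$ near $p$. Moreover,

$$e\,\partial_{i+1}\phi_i=e\,\partial_y\Psi(s_i,Y_{i+1})\,\partial_sY(s_{i+1},Y_{i+2})$$

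is positive at $p$, and hence bounded away from zero near $p$. The claim follows from (4).

It remains to treat the case where all levels are flat. Then $|Y_1|\le2$, and $u$ equals a constant $e\in\{\pm1\}$ near $p$.

**Case 3: $eY_1>-2$.** Use the move $(1,e)$. Near $p$, we have $e\chi(Y_1)\ge0$ and $e\,\partial_1\phi_0=\partial_sY(s_1,Y_2)\ge c$, so (4) applies again.

**Case 4: $eY_1=-2$.** The flip increases $\Phi_q$ by $-2eY_1$, which is at least $3$ near $p$. ∎

### C.3 The Instance

We use the metric $\mathrm{dist}(\theta,p)^2=2m-2\sum_i\cos(\theta_i-p_i)$ on $\mathbb T^m$. Take a finite subcover of $Q$ by the neighborhoods of Lemma 8, and a Lebesgue number of this cover. We obtain constants $\rho\in(0,1/2]$ and $c>0$, and points $p^1,\dots,p^K\in Q$ with assigned moves, all independent of $q$, such that:

- every point of $Q$ is within distance $\rho$ of some $p^k$;
- if $\mathrm{dist}(\theta,p^k)<2\rho$ and $q$ is large, the move assigned to $p^k$ increases $\Phi_q$ at $\theta$ by at least $c/q$.

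Partition $\mathcal D$ into slabs $\mathcal D^1,\dots,\mathcal D^K$. Let $\zeta_k:\mathcal D\to[0,1]$ be continuous and supported in $\mathcal D^k$, with maximum one. Define

$$F_0(x,\theta)=\frac{\Delta+3}{3\rho^2}\sum_k\zeta_k(x)\big(2m-\mathrm{dist}(\theta,p^k)^2\big).$$

This is a linear combination of the functions $\cos\theta_i$ and $\sin\theta_i$, with coefficients continuous in $x$.

The event $\mathcal E=\{\|F-F_0\|\le1\}$ has positive probability. Indeed, Markov's inequality makes a sufficiently remote tail of (2) smaller than $1/2$ with positive probability, and (F1) applies independently to each of the finitely many remaining coefficients.

If $\theta\in Q$, $x\in\mathcal D^k$ and $\mathrm{dist}(\theta,p^k)\ge2\rho$, then the gap of $F_0$ at $(x,\theta)$ is at least $\Delta+3$. On $\mathcal E$, the gap of $F$ there exceeds $\Delta$.

Set $q=n^{1/(m+1)}$. By Kronecker's theorem, $\{\omega t:t\ge1\}$ is dense in $\mathbb T^m$. For each move, with translation vector $v$, choose $t_v\ge1$ such that $\omega t_v$ is within $q^{-m-2}$ of $-v$. On $\mathcal D^k$, let $t(x)=t_v$ for the move assigned to $p^k$.

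### C.4 Counting Mistakes

Assume $\mathcal E$, take any query sequence, and let $\theta^i=\omega\tau_i$. If $x_i\in\mathcal D^k$, then $\theta^{i-1}$ is within $q^{-m-2}$ of the point obtained from $\theta^i$ by the move assigned to $p^k$. This error changes $\Phi_q$ by $O(q^{-2})$. For large $n$, it follows that

$$\Phi_q(\theta^i)-\Phi_q(\theta^{i-1})\le\begin{cases}-c/(2q)&\text{if }\theta^i\in Q\text{ and }r_i\le\Delta,\\ C&\text{always.}\end{cases}$$

Since $Y(s,-2)=16\sin s\,(2-\cos s)$, the function $\phi_m$ attains its minimum $-c_1<0$ at $\theta^0=0$, and it is nonnegative outside $Q$. Write $B=B_n(\Delta)$.

If the phase leaves $Q$ by round $n$, then summing up to the first exit gives

$$c_1q^m-O(q^{m-1})\le C(B+1).$$

Otherwise, summing over all rounds gives

$$-O(q^{m-1})\le CB-\frac{c(n-B)}{2q}.$$

Since $n/q=q^m$, both cases give $B=\Omega(q^m)=\Omega(n^{m/(m+1)})$. ∎

## D Proof of Theorems 4 and 6

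We first reduce the regret to the cost of steering.

**Lemma 9.** *Suppose that every plan has tolerance $\lambda$ and, for every $k$, has at most $S+k/W$ steering rounds among its first $k$ rounds, where $W\in[1,\infty]$. With probability at least $1-\delta$,*

$$R_n\le C\sqrt\beta\,\big(\sqrt{n\Gamma}+\Gamma S+n/W+n\lambda\big).$$

*On the same event, if $\lambda+1/n\le c\Delta/\sqrt\beta$, then $B_n(\Delta)\le C\beta\Gamma/\Delta^2+3\Gamma S+n/W$.*

*Proof.* The covering numbers of $\mathcal D\times\mathcal T$ satisfy $N(v)\le(Cn(1+b)/v)^C$ for $v\le2$. In the seasonal case, the factor $n(1+b)$ can be omitted. Apply (F3) with $u=2/n$, together with a Gaussian tail bound for each pair of net points. With probability at least $1-\delta/2$,

$$|f(z)-f(z')|\le C\sqrt\beta\,(\varrho(z,z')+1/n)\qquad\text{for all }z,z'\in\mathcal D\times\mathcal T.\tag{5}$$

Given the first $j$ rounds, $f(z)$ has law $\mathcal N(\mu_j(z),\sigma_j^2(z))$. By a union bound, with probability at least $1-\delta/2$,

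$$|f(z)-\mu_j(z)|\le\sqrt\beta\,\sigma_j(z)\qquad\text{for all }z\in\mathcal D'\times\mathcal T'\text{ and }j<n.\tag{6}$$

By (F2), there are at most $3\Gamma$ epochs, and hence at most $3\Gamma S+n/W$ steering rounds. By (5), each has regret at most $C\sqrt\beta$.

Now consider a tracking round $i$, with $x_i=a(\tau)$, in the epoch that starts after round $j$. By (6) and the definition of $a$,

$$\max_{x\in\mathcal D'}f(x,[\tau])-f(x_i,[\tau])\le2\sqrt\beta\,\sigma_j(x_i,[\tau]).$$

The function $\sigma_j$ is $1$-Lipschitz in $\varrho$, since conditioning reduces the variance of increments. Using (5), we obtain $r_i\le C\sqrt\beta\,(\sigma_j(x_i,\tau_i)+\lambda+1/n)$.

The posterior update formula and the Cauchy–Schwarz inequality give $\sigma_{l-1}^2(z)\le(1+\sigma^{-2}\hat\sigma_l^2)\,\sigma_l^2(z)$ for every $z$. The epoch has not ended before round $i$, so $\sigma_j^2(x_i,\tau_i)\le2\hat\sigma_i^2$. Therefore

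$$r_i\le C\sqrt\beta\,(\hat\sigma_i+\lambda+1/n).$$

Summing and using $\sum_i\hat\sigma_i^2\le C\Gamma$ proves the first claim. For the second, a mistake in a tracking round requires $\hat\sigma_i\ge c\Delta/\sqrt\beta$, which happens at most $C\beta\Gamma/\Delta^2$ times. ∎

*Proof of Theorem 4.* If $b\Gamma/\nu\le n\min\{1,\sqrt{\epsilon\nu}\}$, use the exact plan. It has $S\le\min\{n,2b/\nu\}$, $\lambda=0$ and $W=\infty$. Otherwise use the one-step plan, which has $S=0$, $\lambda\le\min\{2,\sqrt{2\epsilon\nu}\}$ and $W=\infty$. Lemma 9 gives the first inequality. The second follows from $\min\{X,X'\}\le X^{2/3}X'^{1/3}$.

For the bound in expectation, take $\delta=n^{-2}$. Applying (F3) with $u=2$ gives $\mathbb ER_n^2\le C\beta n^2$. By Cauchy–Schwarz, the failure event contributes at most $C\sqrt\beta$. ∎

For the phase plan, we need to undo a long sequence of queries by a much shorter one. The next lemma shows that this is possible at a suitable length, whatever the evaluation times are. Write $|\theta|=\max_i\min_{k\in\mathbb Z}|\theta_i-2\pi k|$. Sums may contain repeated elements.

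**Lemma 10.** *Let $n$ be large in terms of $m$, let $W\in[1,n]$ be an integer, and let $\lambda_0\in[1/n,1]$. For every $\mathcal A\subset\mathbb T^m$, there is a positive integer $S=\tilde O((W/\lambda_0)^m)$ with the following property. For every sum $w$ of $M=WS$ elements of $\mathcal A$, there is a sum $w'$ of at most $S$ elements of $\mathcal A$ with $|w+w'|\le\lambda_0$. The implied constants depend only on $m$.*

*Proof.* Call a set $h$-separated if its pairwise distances exceed $h$. For $h\le1$, such a set has at most $(8/h)^m$ points. Put

$$h_0=n^{-2m-4},\qquad K=\lfloor m\log_2(8/h_0)\rfloor+1,\qquad h=\frac{\lambda_0}{4WK^2}\ge h_0.$$

First, we reduce the number of generators. Choose a maximal list $g_1,\dots,g_k\in\mathcal A$ whose $2^k$ subset sums are pairwise more than $h_0$ apart. Then $k<K$. For integers $L\ge0$, define

$$P_L=\Big\{\sum_lc_lg_l:c_l\in\mathbb Z,\ |c_l|\le L\Big\},$$

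so that $P_L+P_{L'}=P_{L+L'}$. By maximality, every element of $\mathcal A$ is within $h_0$ of $P_1$.

Second, we find a scale at which these sets nearly stop growing. Let $L_j=(K+j)2^j$, and let $v_j$ be the largest size of an $h$-separated subset of $P_{L_j}$. Let $j\ge0$ be the first index with $v_{j+1}<2v_j$. Then $2^j\le v_j\le(8/h)^m<2^K$. Write $L=L_j$ and $D=2^{j+1}$, so that $L_{j+1}=2L+D$ and $L\le KD$.

We claim that every $z\in P_{2L+2D}$ is within $h$ of $P_{2L}$. Write $z=z_1-z_2$ with $z_1,z_2\in P_{L+D}$, and let $X\subset P_L$ be $h$-separated of size $v_j$. If the claim failed for $z$, then $(z_1+X)\cup(z_2+X)$ would be an $h$-separated subset of $P_{L_{j+1}}$ of size $2v_j$. This contradicts the choice of $j$. By induction on $i$, every element of $P_{2L+2iD}$ is within $ih$ of $P_{2L}$.

Finally, we obtain nonnegative coefficients. Set $S=4KL\le8K^2(8/h)^m$. Then $M=WS\le4WK^2D$, and $Mh_0=\tilde O(n^{-3})\le\lambda_0/2$. Given $w$, choose $\tilde w\in P_M$ with $|w-\tilde w|\le Mh_0$, and let $z_0=2L\sum_lg_l$.

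The point $-\tilde w-z_0$ lies in $P_{2L+M}$. It is therefore within $2WK^2h=\lambda_0/2$ of some $z\in P_{2L}$. The element $w'=z_0+z$ has coefficients in $[0,4L]$, so it is a sum of at most $4Lk\le S$ elements of $\mathcal A$. It satisfies $|w+w'|\le\lambda_0$. ∎

*Proof of Theorem 6.* Take $\delta=n^{-p}$, so that $\beta$ and $\Gamma$ are $\tilde O(1)$ by Lemma 1. Apply Lemma 10 to $\mathcal A=\{\omega t(x):x\in\mathcal D'\}$, and use the phase plan.

Each repetition of this plan has at most $S$ steering rounds, followed by $WS$ tracking rounds. The decay of $\alpha_\xi$ gives $\varrho_{\rm time}(\theta,\theta')\le C|\theta-\theta'|$, so Lemma 9 applies with $\lambda=C\lambda_0$.

With $\lambda_0=c\Delta/\sqrt\beta$ and $W=\lceil n^{1/(m+1)}\rceil$, we obtain

$$B_n(\Delta)=\tilde O(W^m+n/W)=\tilde O\big(n^{m/(m+1)}\big).$$

With $W=1/\lambda_0=\lceil n^{1/(2m+1)}\rceil$, we obtain

$$R_n=\tilde O(W^{2m}+n/W)=\tilde O\big(n^{2m/(2m+1)}\big).\qquad∎$$
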